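# How Many Posterior Samples Does Offline Reinforcement Learning under Partial Coverage Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian model-based offline reinforcement learning (RL) when the model class is accessible only through posterior samples. Uehara and Sun (2021) showed that one sample suffices if the data cover the planner's optimal policy. We ask how many are needed to compete with *any* covered policy. For effective horizon $H$ and accuracy $\epsilon$, the answer is $\Theta(H^2\ln|\mathcal A|/\epsilon)$, however large the state space and the model class are. This is faster than the $\epsilon^{-2}$ Monte Carlo rate, on which their algorithm PS-PO provably cannot improve. Our algorithm, *Plan-and-Validate Policy Optimization* (PV-PO), plans in one sampled model and evaluates the result in the next. It needs no confidence set, reward penalty or tuning. For $\epsilon\le1$ it also uses the optimal number of offline transitions, a factor $H$ fewer than the bound stated for PS-PO. The main tool is a regret inequality for arbitrary sequences of models that charges for model changes only where the comparator goes. We also give a counterexample to the general theorem stated for PS-PO and prove a corrected guarantee.

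## 1 Introduction

In offline RL, a policy is learned from logged transitions alone. The log rarely covers the behavior of every policy. The usual goal is therefore to match whichever policies it does cover.

Uehara and Sun (2021) gave two model-based approaches. CPPO competes with every covered policy, but it solves a max–min problem over a version space. Their Bayesian algorithms, one-sample planning and its incremental variant PS-PO, only need to sample models from a posterior. However, the Bayesian guarantees concern a single comparator, the optimal policy, and are vacuous when that policy is not covered. Each sample is an entire world model, so the number of samples is a basic cost. It corresponds to the ensemble size in practical methods. This leads to our question:

> Can plain posterior sampling compete with every policy covered by the data, and how many sampled models does it take?

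The obvious approaches fall short. A single sample may recommend an uncovered action that is good only in that sample. Optimizing the worst or the average value over $m$ samples can have constant error for every $m$, because the policy overfits to the ensemble. PS-PO avoids overfitting by using fresh samples, but it converges at rate $m^{-1/2}$. We prove the last two claims in Section 7. *We show that the optimal rate is $1/m$.*

| Method | Access to models | Comparator | Data term | Sampling term |
|---|---|---|---|---|
| CPPO (frequentist) | max–min oracle | any covered | $H^2\sqrt{C\ln\lvert\mathcal M\rvert/n}$ | none |
| One-sample planning | one sample | optimal only | $H^2\sqrt{C\ln\lvert\mathcal M\rvert/n}$ | none |
| PS-PO, as stated | $m$ samples | optimal only | $H^2\sqrt{C\ln\lvert\mathcal M\rvert/n}$ | $H^2\sqrt{\ln\lvert\mathcal A\rvert/m}$ |
| **PV-PO** | $m$ samples | any covered | $H^{3/2}\sqrt{C\ln\lvert\mathcal M\rvert/n}$ | $H^2\ln\lvert\mathcal A\rvert/m$ |
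| **Lower bound** | $m$ samples | any covered | $H^{3/2}\sqrt{C\ln\lvert\mathcal M\rvert/n}$ | $H^2\ln\lvert\mathcal A\rvert/m$ |

*Table 1. Here $n$ is the number of transitions, $\mathcal M$ the model class and $C$ the comparator's density ratio. The first three rows are from Uehara and Sun (2021), with other logarithms omitted. The last two rows are for errors at most one.*

**Our contributions.**

1. We give an algorithm that competes with any covered policy, with sampling error $2H^2\ln|\mathcal A|/T$ from $T+1$ samples (Theorem 2). The same algorithm attains the optimal statistical rate (Theorem 3).
2. We prove a matching lower bound on the number of samples. It holds for every dataset size, even under perfect coverage (Theorem 4).
3. Our regret inequality holds for arbitrary model sequences (Theorem 1). As a consequence, CPPO's frequentist guarantee can be obtained from $O(H^2\ln|\mathcal A|/\epsilon)$ pessimistic policy evaluations (Corollary 1).

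Sections 2 and 3 give background, and Section 4 presents the algorithm. Section 5 treats structured MDPs, Section 6 gives lower bounds, and Section 7 returns to PS-PO. Proofs are in the appendix.

## 2 Related work

We discuss offline RL, Bayesian methods and online learning.

**Offline RL.** Wang et al. (2024) sharpened the horizon dependence of CPPO using Hellinger distances and total variance. We use both tools, the latter going back to Azar et al. (2013). The matching statistical lower bound is known for tabular MDPs (Rashidinejad et al., 2021; Li et al., 2024). Pessimistic actor–critic methods (Xie et al., 2021; Zanette et al., 2021; Hong et al., 2024) telescope Bellman errors along the comparator, as we do. Their optimization error after $T$ critic calls is $O(T^{-1/2})$.

**Bayesian methods.** Exchanging a posterior sample with the true model is the device of Osband et al. (2013) and Russo and Van Roy (2014). Nguyen-Tang and Arora (2023) obtain frequentist guarantees by sampling critics from a pessimistically tilted posterior, again with a $T^{-1/2}$ term. Ghosh et al. (2022), Fellows et al. (2025) and Ni et al. (2025) study the Bayes-optimal adaptive policy, which is defined through the whole posterior. Lin et al. (2026) study a regularized posterior sampling scheme. Tamar et al. (2022) and Rimon et al. (2022) bound the number of sampled MDPs needed for approximate Bayes optimality, under structural assumptions on the prior. Our benchmark is weaker, and our prior is arbitrary.

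**Online learning.** Running an experts algorithm at each state is due to Even-Dar et al. (2009). Our update combines the Prod rule (Cesa-Bianchi et al., 2007) with a prediction of the next payoff (Rakhlin and Sridharan, 2013). For a single state, Steinhardt and Liang (2014) showed that such a combination has regret controlled by the variation of the comparator alone.

That result does not directly apply to MDPs. The $Q$-value of a perfectly covered action varies across models whenever the learner may later leave the covered region. The new step here is to make this variation cancel across states.

## 3 Preliminaries

We consider a discounted MDP with finite state and action spaces $\mathcal S,\mathcal A$, known reward $r:\mathcal S\times\mathcal A\to[0,1]$, known initial distribution $d_0$ and discount $\gamma$. Let $H=1/(1-\gamma)$. For a kernel $P$ and policy $\pi$, we write $V^\pi_P$ for the value from $d_0$ and $d^\pi_P$ for the normalized state-action occupancy. The value functions of a Markov policy are $V^\pi_P(s)$ and $Q^\pi_P(s,a)$. For a function $f$ on states, let $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

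We use the total variation distance $\mathrm{TV}$ and the squared Hellinger distance $h^2(p,q)=1-\sum\sqrt{pq}$. They satisfy $\mathrm{TV}^2\le2h^2$. A distance between two kernels is a function of $(s,a)$. The letter $c$ denotes positive universal constants.

**Bayesian setting.** The true kernel $P^\star\in\mathcal M$ and the offline distribution $\rho$ are drawn from an arbitrary joint prior. The dataset $\mathcal D$ consists of $n$ independent tuples with $(s,a)\sim\rho$ and $s'\sim P^\star(\cdot|s,a)$. Given $\mathcal D$, *posterior samples* are independent draws from the conditional law of $P^\star$, independent also of $(P^\star,\rho)$. Let
$$\mathcal I=I(P^\star;\mathcal D)\le\ln|\mathcal M|$$
be the mutual information. The class $\mathcal M$ may be infinite.

A *sampling algorithm* receives $\mathcal S,\mathcal A,r,d_0,\gamma$, the dataset and $m$ posterior samples. It has no other knowledge of the prior or of $\mathcal M$.

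**Partial coverage.** A comparator $\pi^*$ is any policy, possibly history-dependent, chosen as a function of $(P^\star,\rho,\mathcal D)$. For example, it can be the best policy with density ratio at most $C$. Write $d^*=d^{\pi^*}_{P^\star}$. The coefficients of Uehara and Sun (2021) are
$$C^\dagger_{\pi^*}=\sup_{P\in\mathcal M}\frac{\mathbb E_{d^*}\mathrm{TV}(P,P^\star)^2}{\mathbb E_\rho\mathrm{TV}(P,P^\star)^2}\ \le\ C_{\pi^*,\infty}=\max_{s,a}\frac{d^*(s,a)}{\rho(s,a)},$$
with $0/0=0$. We bound
$$\mathrm{Gap}=\mathbb E\big[V^{\pi^*}_{P^\star}-V^{\hat\pi}_{P^\star}\big],$$
where the expectation covers the prior, the data and the algorithm.

## 4 Bayesian Model-based Offline RL against Any Covered Policy

### 4.1 Algorithm

> **Algorithm 1: Plan-and-Validate Policy Optimization (PV-PO)**
>
> Set $\eta=1/(2H)$ and $w_1(\cdot|s)=\mathrm{Uniform}(\mathcal A)$. Draw a posterior sample $P_0$. For $t=1,\dots,T$:
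>
> 1. **Plan.** Solve
> $$U_t(s,a)=r(s,a)+\gamma P_{t-1}U_t(s,a),\qquad U_t(s)=\eta^{-1}\ln\sum_aw_t(a|s)e^{\eta U_t(s,a)},$$
> and set $\pi_t(a|s)\propto w_t(a|s)e^{\eta U_t(s,a)}$.
> 2. **Validate.** Draw a fresh posterior sample $P_t$ and set
> $$w_{t+1}(a|s)\propto\pi_t(a|s)\Big\{1+\eta\big(Q^{\pi_t}_{P_t}(s,a)-U_t(s,a)\big)\Big\}.$$
>
> Return $\hat\pi$ chosen uniformly from $\pi_1,\dots,\pi_T$.

When a symbol denotes both a state function and a state-action function, kernels act on the state function.

The first step is KL-regularized planning. Its Bellman operator is a $\gamma$-contraction that preserves the range $[0,H]$, so $U_t$ is well defined and lies in that range. The second step is ordinary policy evaluation. It lowers the weight of actions that do worse in the new model than the old model predicted. The factor in braces lies in $[1/2,3/2]$.

### 4.2 Analysis

Our basic inequality does not depend on how the models are generated.

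**Theorem 1 (Regret for arbitrary model sequences).** *Run Algorithm 1 with any kernels $P_0,\dots,P_T$, where $P_t$ may depend on $\pi_t$. For any kernel $P^\star$ and any policy $\pi^*$, let $\tau_t=\mathrm{TV}(P_t,P^\star)$. Then*
$$V^{\pi^*}_{P^\star}-\frac1T\sum_{t=1}^TV^{\pi_t}_{P_t}\le\frac{2H^2\ln|\mathcal A|}{T}+\frac{H^2}{T}\sum_{t=1}^T\mathbb E_{d^*}[2\tau_t+\tau_{t-1}].$$

In particular, total regret is bounded independently of $T$ if the models agree wherever $\pi^*$ goes. They may be adversarial everywhere else.

To see why, call $x_t(s,a)=\eta(Q^{\pi_t}_{P_t}-U_t)(s,a)$ the *surprise* at $(s,a)$, and let $x_t(s)=\eta(V^{\pi_t}_{P_t}-U_t)(s)$. With the convex function $g(z)=z-\ln(1+z)$, the update guarantees
$$\eta\sum_t\big[Q^{\pi_t}_{P_t}(s,a)-V^{\pi_t}_{P_t}(s)\big]\le\ln|\mathcal A|+\sum_t\big[g(x_t(s,a))-g(x_t(s))\big].$$
The surprise at a covered pair need not be small. It is, however, the discounted average of the surprises at the next states. By convexity, its cost is cancelled by the negative terms at those states.

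When $P_t$ is a fresh posterior sample, $\pi_t$ has the same expected value in $P_t$ as in $P^\star$. This gives the Bayesian guarantee.

**Theorem 2 (Bound for PV-PO with general model class).** *For every prior and every comparator,*
$$\mathrm{Gap}\le5H^2\sqrt{\frac{\mathbb E[C^\dagger_{\pi^*}]\,\mathcal I}{n}}+\frac{2H^2\ln|\mathcal A|}{T}.$$

The cancellation above has slack, because $g$ is strongly convex on the relevant interval. This slack improves the horizon dependence with no change to the algorithm.

**Theorem 3 (Sharp horizon dependence).** *Let $\xi=\mathbb E\,\mathbb E_{d^*}h^2(P_0,P^\star)$. For every prior and every comparator,*
$$\mathrm{Gap}\le c\left(\sqrt{H^3\xi}+H^3\xi+\frac{H^2\ln|\mathcal A|}{T}\right).$$
*If $C_{\pi^*,\infty}\le C$ almost surely, then $\xi\le C\mathcal I/n$. Hence, for $\epsilon\le1$, we have $\mathrm{Gap}\le\epsilon$ once*
$$n\ge\frac{cH^3C\ln|\mathcal M|}{\epsilon^2}\qquad\text{and}\qquad T\ge\frac{cH^2\ln|\mathcal A|}{\epsilon}.$$

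### 4.3 With a Pessimistic Evaluation Oracle

Theorem 1 also applies without a prior. Let $\mathcal M$ be finite and let $\mathcal M_{\mathcal D}$ be the version space of CPPO-TV. Uehara and Sun (2021, Appendix B.1) prove that, with probability at least $1-\delta$,
$$P^\star\in\mathcal M_{\mathcal D}\quad\text{and}\quad\max_{P\in\mathcal M_{\mathcal D}}\mathbb E_\rho\mathrm{TV}(P,P^\star)^2\le\frac{c\ln(c|\mathcal M|/\delta)}n.\tag{1}$$

**Corollary 1 (Frequentist bound).** *In Algorithm 1, take any $P_0\in\mathcal M_{\mathcal D}$ and take $P_t\in\arg\min_{P\in\mathcal M_{\mathcal D}}V^{\pi_t}_P$. On the event (1), simultaneously for all $\pi^*$,*
$$V^{\pi^*}_{P^\star}-\frac1T\sum_tV^{\pi_t}_{P^\star}\le cH^2\sqrt{\frac{C^\dagger_{\pi^*}\ln(c|\mathcal M|/\delta)}n}+\frac{2H^2\ln|\mathcal A|}T.$$

## 5 Examples with Structured Coverage

### 5.1 Low-rank MDPs

Suppose $P^\star(s'|s,a)=\mu^\star(s')^\top\phi^\star(s,a)$ with unknown features. Suppose also that $\rho=d^{\pi_b}_{P^\star}$ and that $\pi_b,\pi^*$ are stationary Markov policies. Let $\omega=\max_{s,a}\pi^*(a|s)/\pi_b(a|s)$, and let $\bar C\ge1$ satisfy $\mathbb E_{d^*}\phi^\star\phi^{\star\top}\preceq\bar C\,\mathbb E_\rho\phi^\star\phi^{\star\top}$.

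**Corollary 2 (Low-rank MDPs).** *Theorem 2 holds with $\mathbb E[\bar C\omega]$ in place of $\mathbb E[C^\dagger_{\pi^*}]$.*

The corresponding bounds of Uehara and Sun (2021) have an additional rank factor under the square root.

### 5.2 Factored MDPs

Suppose every model has the form $P(s'|s,a)=\prod_{i=1}^dP^{(i)}(s'[i]\mid s[\mathrm{pa}_i],a)$, with common parent sets and $P^{(i)}\in\mathcal M_i$. Suppose that, for every $i$, the ratio of the marginals of $d^*$ and $\rho$ on $(s[\mathrm{pa}_i],a)$ is at most $\ddot C$ almost surely.

**Corollary 3 (Factored MDPs).** *In Theorem 3, $\xi\le\ddot C\sum_i\ln|\mathcal M_i|/n$.*

Unlike the CPPO bound for factored MDPs, this has no separate factor $d$ multiplying the total complexity.

## 6 Lower Bounds

**Theorem 4 (Both terms are necessary).** *Let $\gamma\ge1/2$, $|\mathcal A|\ge2$ and $n,m\ge1$.*

*(a) For every sampling algorithm that uses $m$ samples, there are an MDP, a prior on at most $(m+1)^2$ models and a comparator such that $C_{\pi^*,\infty}=1$, $\mathcal I=0$ and*
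$$\mathrm{Gap}\ge c\min\Big\{H,\frac{H^2\ln|\mathcal A|}m\Big\}.$$

*(b) For every $C\ge8$ and integer $k\ge1$, there are an MDP, a prior on $2^k$ models and a comparator with $C_{\pi^*,\infty}\le C$ such that every algorithm, even one that knows the prior, has*
$$\mathrm{Gap}\ge c\min\Big\{H,\sqrt{H^3Ck/n}\Big\}.$$

In part (a) the data term of Theorem 2 vanishes, so the error comes entirely from the limited number of samples. Part (b) is the known tabular lower bound, restated for a finite class. Together they show that neither requirement in Theorem 3 can be improved by more than a constant factor.

## 7 Comparison to PS-PO and Ensemble Planning

PS-PO starts from the uniform policy and updates $\pi_{t+1}\propto\pi_t\exp(\alpha Q^{\pi_t}_{P_t})$, with step size $\alpha>0$ and a fresh sample $P_t$. Let $\pi(P)$ denote the optimal policy for $P$.

The theorem in Section 8.2.2 of Uehara and Sun (2021) asserts that PS-PO matches every lower confidence bound $L$. If $L(\pi;\mathcal D)\le V^\pi_{P^\star}$ always holds, the assertion is
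$$\mathbb E\Big[V^{\pi(P^\star)}_{P^\star}-\max_{t\le T}V^{\pi_t}_{P^\star}\Big]\le\mathbb E\big[V^{\pi(P^\star)}_{P^\star}-L(\pi(P^\star);\mathcal D)\big]+4H^2\sqrt{\ln|\mathcal A|/T},\tag{2}$$
where the proof takes $\alpha$ of order $T^{-1/2}$. That proof replaces the advantage function of $P^\star$ by that of $P_t$ under an occupancy measure that still depends on $P^\star$. This step is invalid, and (2) is false. The partial coverage bound drawn from it can nevertheless be recovered, for any comparator.

**Proposition 1.**

*(a) There is an instance where the first term on the right of (2) is zero, while the left side is at least $1/20$ for all $T$ and all $\alpha\le1/210$.*

*(b) With $\alpha=H^{-1}\sqrt{8\ln|\mathcal A|/T}$, a uniformly chosen PS-PO iterate satisfies*
$$\mathrm{Gap}\le H^2\sqrt{2\,\mathbb E[C^\dagger_{\pi^*}]\,\mathcal I/n}+H^2\sqrt{\ln|\mathcal A|/(2T)}.$$

*(c) For every $T$, there is an instance with $C_{\pi^*,\infty}=1$ and $\mathcal I=0$ on which each PS-PO iterate $\pi_t$, $t\le T$, has $\mathrm{Gap}\ge1/(64\sqrt T)$ for every $\alpha$.*

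*(d) Consider a sampling algorithm that returns a maximizer of the minimum, or of the average, of the value over its $m$ samples. For every $m$, there is an instance with $C_{\pi^*,\infty}=1$ and $\mathcal I=0$ on which $\mathrm{Gap}\ge1/16$.*

## 8 Conclusion

Plain posterior sampling can compete with every covered policy, and $\Theta(H^2\ln|\mathcal A|/\epsilon)$ sampled models are necessary and sufficient in the worst case. One algorithm attains this count together with the optimal number of transitions.

The Bayesian results assume a correct prior and exact samples, and they treat planning and evaluation in a given model as oracles. Statistical optimality is proved only for $\epsilon\le1$. We do not know whether the term $H^3\xi$ can be removed for PV-PO.

## A Missing Proofs in Section 4

We use the flow identity. For any policy $\pi^*$ and any state function $f$, telescoping along a trajectory gives
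$$\mathbb E_{d^*}[f(s)-\gamma P^\star f(s,a)]=(1-\gamma)\mathbb E_{d_0}f.\tag{3}$$

### A.1 Proof of Theorem 1

Write $u_t=\eta U_t$, $q_t=\eta Q^{\pi_t}_{P_t}$ and $v_t(s)=\eta V^{\pi_t}_{P_t}(s)$. All three take values in $[0,1/2]$. The surprises $x_t(s,a)=q_t(s,a)-u_t(s,a)$ and $x_t(s)=v_t(s)-u_t(s)$ lie in $[-1/2,1/2]$.

On $[0,1/2]^2$, define $\psi(q,u)=u+\ln(1+q-u)$. Then
$$-\tfrac12\le\psi(q,u)\le q,\qquad|\partial_q\psi|\le2,\qquad|\partial_u\psi|\le1.$$
Set $\Psi_t(s,a)=\psi(q_t(s,a),u_t(s,a))$ and $\Psi_t(s)=\psi(v_t(s),u_t(s))$.

**First step: a regret bound at each state.** The planning step gives
$$\ln\frac{\pi_t(a|s)}{w_t(a|s)}=u_t(s,a)-u_t(s).$$
The mean of the left side under $\pi_t(\cdot|s)$ is a KL divergence, so $\sum_a\pi_t(a|s)u_t(s,a)\ge u_t(s)$. The normalizer in the validation step therefore satisfies
$$\sum_a\pi_t(a|s)(1+x_t(s,a))=1+v_t(s)-\sum_a\pi_t(a|s)u_t(s,a)\le1+x_t(s).$$
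Combining the two updates,
$$\ln\frac{w_{t+1}(a|s)}{w_t(a|s)}\ge u_t(s,a)-u_t(s)+\ln\frac{1+x_t(s,a)}{1+x_t(s)}=\Psi_t(s,a)-\Psi_t(s).$$
Summing over $t$ gives, for every $(s,a)$,
$$\sum_{t=1}^T[\Psi_t(s,a)-\Psi_t(s)]\le\ln|\mathcal A|.\tag{4}$$

**Second step: a Bellman inequality for $\Psi_t$.** Fix $(s,a)$ and let
$$q^\circ=\eta r+\gamma P^\star v_t,\qquad u^\circ=\eta r+\gamma P^\star u_t.$$
Both lie in $[0,1/2]$. The Bellman equations for $q_t$ and $u_t$ give
$$|q_t(s,a)-q^\circ|\le\tau_t/2,\qquad|u_t(s,a)-u^\circ|\le\tau_{t-1}/2.\tag{5}$$

Let $X$ equal $x_t(s')$, with $s'\sim P^\star(\cdot|s,a)$, with probability $\gamma$. Let $X=0$ otherwise. By Jensen's inequality,
$$\psi(q^\circ,u^\circ)=u^\circ+\ln(1+\mathbb EX)\ge u^\circ+\gamma P^\star\ln(1+x_t)=\eta r+\gamma P^\star\Psi_t.$$
By (5) and the derivative bounds on $\psi$,
$$B_t(s,a):=\eta r(s,a)+\gamma P^\star\Psi_t(s,a)-\Psi_t(s,a)\le\tau_t+\tau_{t-1}/2.\tag{6}$$

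**Third step: telescoping along the comparator.** Since $\Psi_t(s)\le v_t(s)$ and $V^{\pi^*}_{P^\star}=H\mathbb E_{d^*}r$, identity (3) gives
$$\eta\big(V^{\pi^*}_{P^\star}-V^{\pi_t}_{P_t}\big)\le\eta V^{\pi^*}_{P^\star}-\mathbb E_{d_0}\Psi_t=H\,\mathbb E_{d^*}\big[\Psi_t(s,a)-\Psi_t(s)+B_t(s,a)\big].$$
Average over $t$, and use (4) and $H/\eta=2H^2$:
$$V^{\pi^*}_{P^\star}-\frac1T\sum_tV^{\pi_t}_{P_t}\le2H^2\Big(\frac{\ln|\mathcal A|}T+\frac1T\sum_t\mathbb E_{d^*}B_t\Big).\tag{7}$$
Substituting (6) proves the theorem. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

The policy $\pi_t$ is a function of $P_0,\dots,P_{t-1}$. Given $\mathcal D$, both $P_t$ and $P^\star$ have the posterior law and are independent of those samples. Thus
$$\mathbb EV^{\pi_t}_{P_t}=\mathbb EV^{\pi_t}_{P^\star}.\tag{8}$$
Taking expectations in Theorem 1 gives
$$\mathrm{Gap}\le\frac{2H^2\ln|\mathcal A|}T+3H^2\,\mathbb E\,\mathbb E_{d^*}\tau_0.\tag{9}$$
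By the definition of $C^\dagger_{\pi^*}$, Cauchy–Schwarz and Lemma 1 in Appendix E,
$$\mathbb E\,\mathbb E_{d^*}\tau_0\le\mathbb E\sqrt{C^\dagger_{\pi^*}\mathbb E_\rho\tau_0^2}\le\sqrt{2\,\mathbb E[C^\dagger_{\pi^*}]\,\mathcal I/n}.\tag{10}$$
Since $3\sqrt2<5$, Theorem 2 follows.

For Corollary 1, $P^\star\in\mathcal M_{\mathcal D}$ implies $V^{\pi_t}_{P_t}\le V^{\pi_t}_{P^\star}$. Also $\mathbb E_{d^*}\tau_t\le(C^\dagger_{\pi^*}\mathbb E_\rho\tau_t^2)^{1/2}$. Now apply Theorem 1 and (1). ∎

### A.3 Proof of Theorem 3

Let $P'$ be one more posterior sample, used only in the analysis. Write $\mathbf E$ for the expectation over all randomness together with $(s,a)\sim d^*$. Let $h_t=h(P_t,P^\star)$ and $h'=h(P',P^\star)$, so that $\mathbf Eh_t^2=\mathbf Eh'^2=\xi$. By (7) and (8), it suffices to bound $T^{-1}\sum_t\mathbf EB_t$.

**First step: keep the slack in Jensen's inequality.** Since $\psi(q,u)=q-g(q-u)$,
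$$B_t=\gamma(P^\star-P_t)v_t+g(x_t(s,a))-\gamma P^\star g(x_t).\tag{11}$$
On $[-1/2,1/2]$ we have $g''\ge4/9$ and $|g'(z)|\le2|z|$.

Take $X$ as in A.1. Put $z=\mathbb EX=\gamma P^\star x_t$ and $k_t=(\mathbb EX^2)^{1/2}=(\gamma P^\star x_t^2)^{1/2}$. Then $z^2\le\gamma k_t^2$, so $\mathrm{Var}X\ge k_t^2/H$. Strong convexity gives
$$g(z)\le\gamma P^\star g(x_t)-\frac{2k_t^2}{9H}.$$
By (5), the difference $e=x_t(s,a)-z$ satisfies $|e|\le h_t+h_{t-1}$. Convexity gives
$$g(z+e)-g(z)\le g'(z+e)\,e\le2k_t|e|+2e^2.$$
Substituting these two bounds into (11),
$$B_t\le\gamma(P^\star-P_t)v_t-\frac{2k_t^2}{9H}+2k_t(h_t+h_{t-1})+2(h_t+h_{t-1})^2.\tag{12}$$

**Second step: decouple the value function from the sample.** Let $y_t(s)=\ln(1+x_t(s))$, so that $|y_t|\le2|x_t|\le1$. On states, $v_t=u_t+x_t$ and $u_t=\Psi_t-y_t$.

Given $\mathcal D$, the samples $P_t$ and $P'$ have the same law and are independent of $(P^\star,\rho,s,a,u_t)$. We may therefore replace $P_t$ by $P'$ where it acts on $u_t$:
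$$\mathbf E(P^\star-P_t)v_t=\mathbf E\big[(P^\star-P')\Psi_t-(P^\star-P')y_t+(P^\star-P_t)x_t\big].$$
Lemma 2 gives
$$\gamma|(P^\star-P')y_t|\le6h'k_t+2h'^2,\qquad\gamma|(P^\star-P_t)x_t|\le3h_tk_t+h_t^2.$$

Let $\lambda_t=h_t+h_{t-1}+h'$. These two bounds and the last three terms of (12) sum to at most
$$6k_t\lambda_t+3\lambda_t^2-\frac{2k_t^2}{9H}\le44H\lambda_t^2.$$
Also $\mathbf E\lambda_t^2\le9\xi$. With $F(s)=T^{-1}\sum_t\Psi_t(s)$, we obtain
$$\frac1T\sum_t\mathbf EB_t\le\mathbf E|(P^\star-P')F|+400H\xi.\tag{13}$$

**Third step: the variance of $F$ along the comparator.** By (4) and (6), for every $(s,a)$,
$$\gamma P^\star F(s,a)-F(s)\le\zeta(s,a):=\frac{\ln|\mathcal A|}T+\frac1T\sum_t(\tau_t+\tau_{t-1}/2).$$
Let $J=1/2-F$, which takes values in $[0,1]$. The last display implies $J(s)-P^\star J\le\zeta+1/H$. Hence $J(s)^2-(P^\star J)^2\le2\zeta+2/H$.

Identity (3) applied to $J^2$ gives $\mathbb E_{d^*}[P^\star J^2-J(s)^2]\le1/H$. Adding the two bounds and using $\mathbf E\tau_t\le\sqrt{2\xi}$,
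$$\mathbf E\,\mathrm{Var}_{P^\star(\cdot|s,a)}(F)\le\frac3H+\frac{2\ln|\mathcal A|}T+5\sqrt\xi.$$

Now apply Lemma 2 to $F-P^\star F(s,a)$, followed by Cauchy–Schwarz:
$$\mathbf E|(P^\star-P')F|\le3\sqrt\xi\Big(\frac3H+\frac{2\ln|\mathcal A|}T+5\sqrt\xi\Big)^{1/2}+2\xi\le c\Big(\sqrt{\frac\xi H}+H\xi+\frac{\ln|\mathcal A|}T\Big).$$
The last inequality uses $\sqrt{\xi\ln|\mathcal A|/T}\le\xi+\ln|\mathcal A|/T$ and $\xi^{3/4}\le\sqrt{\xi/H}+H\xi$.

Combining this with (7), (8) and (13) proves the bound on Gap. If $d^*\le C\rho$, Lemma 1 gives $\xi\le C\mathcal I/n$. ∎

## B Missing Proofs in Section 5

**Proof of Corollary 2.** For $f\ge0$ on $\mathcal S\times\mathcal A$, put $\bar f(s)=\mathbb E_{a\sim\pi^*}f(s,a)$ and $f_b(s)=\mathbb E_{a\sim\pi_b}f(s,a)^2$. Then $\bar f^2\le\omega f_b$, and $P^\star\bar f$ is linear in $\phi^\star$. We step back once, as Uehara and Sun (2021) do. By (3) and Jensen's inequality,
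$$\begin{aligned}(\mathbb E_{d^*}f)^2&\le(1-\gamma)\mathbb E_{d_0}\bar f^2+\gamma\mathbb E_{d^*}(P^\star\bar f)^2\\&\le\bar C\omega\big[(1-\gamma)\mathbb E_{d_0}f_b+\gamma\mathbb E_\rho P^\star f_b\big]=\bar C\omega\,\mathbb E_\rho f^2.\end{aligned}$$
The equality is (3) for $\pi_b$. Take $f=\tau_0$ in (9) and argue as in (10). ∎

**Proof of Corollary 3.** Hellinger affinities multiply across factors, so
$$h^2(P_0,P^\star)\le\sum_ih^2(P_0^{(i)},P^{\star(i)}).$$
The $i$th term depends only on $(s[\mathrm{pa}_i],a)$. Its mean under $d^*$ is therefore at most $\ddot C$ times its mean under $\rho$. The proof of Lemma 1, with the likelihood of $s'[i]$ and the marginal prior of $P^{\star(i)}$, bounds the expectation of the latter by $\ln|\mathcal M_i|/n$. ∎

## C Missing Proofs in Section 6

In Appendices C and D, `good` and `bad` are absorbing states. The reward is one at `good` and zero elsewhere, unless stated otherwise. Comparators play a fixed action wherever the action has no effect.

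### C.1 Proof of Theorem 4(a)

**First step: construction.** Let $A=|\mathcal A|$ and $\ell=\lfloor H\rfloor$. Since $H\ge2$, we have $\ell\ge H/2$ and $\gamma^\ell\ge1/4$. There are $2n$ chains of $\ell$ states each, and $d_0$ is uniform over their first states.

A model marks every action at every chain state as open or blocked. A blocked action leads to `bad`. An open action leads to the next state of the chain, or to `good` from the last state.

We choose the prior at random. Draw an action $f(s)$ uniformly and independently for each chain state, and let $p=1-A^{-1/(2m)}$. Given $f$, draw a list of $(m+1)^2$ independent models. In each one, $f(s)$ is open, and every other action is blocked independently with probability $p$. The prior is uniform on the list.

The comparator is $f$. Its occupancy is the same in all listed models, and we take it as $\rho$. Thus $C_{\pi^*,\infty}=1$ and $\mathcal I=0$, and the posterior equals the prior. The comparator attains the largest possible value, $\gamma^\ell H$, so the regret is always nonnegative. It suffices to bound the gap averaged over $f$ and the list.

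**Second step: what the algorithm knows.** With probability at least $1/2$, the true model and the $m$ samples have distinct list indices. Condition on this event. These $m+1$ models are then independent given $f$.

The logged states have a law that does not depend on $f$, and the dataset reveals $f$ only at those states. Condition on the logged states. At least half of the chains contain none of them. Fix such a chain.

Let $O_j$ be the set of actions at its $j$th state that are open in all $m$ samples. The sizes $|O_j|$ are independent with law $1+\mathrm{Bin}(A-1,A^{-1/2})$. The identity $\mathbb E[1/(1+\mathrm{Bin}(A-1,q))]=(1-(1-q)^A)/(Aq)$ gives
$$\mathbb E[1/|O_j|]\le A^{-1/2}\le3/4.$$

Every element of $O_j$, taken as the value of $f$, gives the samples the same likelihood. So, given the algorithm's input, that value is uniform on $O_j$. Each action at this state is therefore blocked in $P^\star$ with conditional probability at least $p(1-1/|O_j|)$. The marks of $P^\star$ at different states are conditionally independent.

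**Third step: the regret.** Until it is blocked, a policy on this chain follows a random action sequence that is independent of $P^\star$ given the input. It therefore reaches `good` with probability at most
$$\mathbb E\prod_{j=1}^\ell\big(1-p(1-1/|O_j|)\big)\le(1-p/4)^\ell.$$
The averaged gap is at least
$$\frac12\cdot\frac12\cdot\frac H4\big(1-e^{-p\ell/4}\big).$$
Applying $1-e^{-z}\ge\frac12\min\{1,z\}$ to this expression and to $p$ proves the claim. ∎

### C.2 Proof of Theorem 4(b)

Use actions $\pm1$, with any further actions duplicating these. The initial state $i$ is uniform on $\{1,\dots,k\}$, and action $a$ leads to a state $(i,a)$ with reward one. From there, the process moves to `bad` with probability $(1-\Delta a\sigma_i)/H$ and otherwise stays. The vector $\sigma$ is uniform on $\{\pm1\}^k$, and
$$\Delta=\min\big\{1/2,\sqrt{CHk/(128n)}\big\}.$$

The comparator plays $\sigma_i$ at $i$. The value of $(i,a)$ is $H/(1+\gamma-\gamma\Delta a\sigma_i)$, so the other action loses at least $H\Delta/8$.

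Let $\rho$ put mass $1/4$ uniformly on the $2k$ initial pairs and mass $2/C$ uniformly on the $2k$ states $(i,a)$. Put the rest on `bad`. At the last two kinds of state, use the comparator's fixed action. Then $C_{\pi^*,\infty}\le C$.

The two Bernoulli exit laws have KL divergence at most $32\Delta^2/H$. Flipping $\sigma_i$ therefore changes the law of the dataset by KL divergence at most $64n\Delta^2/(CHk)\le1/2$. By Pinsker's inequality, every algorithm picks the wrong action at $i$ with probability at least $1/4$. Hence $\mathrm{Gap}\ge H\Delta/32$. ∎

## D Missing Proofs in Section 7

The examples below use $\gamma=1/2$. An action that leads surely to `good` then has $Q$-value one.

**Proof of (a).** There are 21 decision states, $d_0$ is uniform on them, and the actions are `go` and `quit`. The prior is uniform on 21 models. In model $i$:

- At state $i$, `go` leads to `good` and `quit` leads to `bad`.
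- At a state $j\ne i$, `go` leads to $i$. The action `quit` leads to `good` with probability $0.4$ and otherwise to `bad`.

Let $\rho$ be supported on `good`. In every model the optimal policy always plays `go`, and it has the same value in all of them. So $L(\pi)=\min_PV^\pi_P$ makes the first term on the right of (2) zero.

Let $z_j$ be the log-odds of `go` at state $j$. Stop the process when the probability of `go` first exceeds $0.6$ at some decision state. Before that time, each update adds $\alpha Y$ to $z_j$. Here $Y=1$ if model $j$ is drawn, and $Y\in[-0.4,-0.1]$ otherwise. Conditionally on the past, $\mathbb EY\le-1/21$, so
$$\mathbb Ee^{Y/21}\le1+\mathbb EY/21+1/21^2\le1.$$

The stopped process $e^{z_j/(21\alpha)}$ is thus a nonnegative supermartingale. By Ville's inequality and a union bound, stopping occurs with probability at most $21(2/3)^{1/(21\alpha)}<1/2$.

If it never occurs, then in model $i$ every iterate has value at most $0.6$ at $i$ and at most $0.4$ at the other decision states. The optimal values are $1$ and $0.5$. The left side of (2) is therefore at least $0.1/2$. ∎

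**Proof of (b).** By (3),
$$V^{\pi^*}_{P^\star}-V^{\pi_t}_{P_t}=H\,\mathbb E_{d^*}\big[Q^{\pi_t}_{P_t}(s,a)-V^{\pi_t}_{P_t}(s)+\gamma(P^\star-P_t)V^{\pi_t}_{P_t}\big].$$
With gains in $[0,H]$ and the stated step size, exponential weights has regret at most $H\sqrt{T\ln|\mathcal A|/2}$ against each action (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The last term in the brackets is at most $H\tau_t$. Average over $t$ and apply (8) and (10), which also hold for PS-PO. ∎

**Proof of (c).** Use one decision state. A safe action leads to `good` or `bad` with equal probability. A risky action leads surely to `good` in one model and surely to `bad` in the other. The first model has prior probability $1/2-\Delta$, where $\Delta=1/(8\sqrt T)$. The comparator plays safe, and $\rho$ is its occupancy.

The log-odds of the risky action equal $\alpha/2$ times a $\pm1$ random walk of at most $T$ steps. An unbiased walk is nonnegative with probability at least $1/2$. By Pinsker's inequality, the bias changes this probability by at most $\sqrt{2T\Delta^2}\le1/4$. Thus $\mathbb E\,\pi_t(\text{risky})\ge1/8$. Since $\pi_t$ is independent of $P^\star$, its gap is at least $\Delta/8$. ∎

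**Proof of (d).** Fix $\sigma\in\{0,1\}^{8m}$, and let the prior be uniform on $8m$ models. At the initial state, a safe action leads to `good` with probability $3/8$ and otherwise to `bad`. In model $i$, a risky action leads to state $i$, where action $\sigma_i$ leads to `good`. All other actions at states $1,\dots,8m$ lead to `bad`. The comparator plays safe, and $\rho$ is its occupancy.

One policy attains the maximum possible value $1/2$ in all sampled models. Every maximizer therefore plays risky.

Now average over uniform $\sigma$. The true model is among the samples with probability at most $1/8$. Otherwise its bit $\sigma_i$ is independent of the algorithm's input. The expected value is thus at most $\frac12(\frac18+\frac12)=\frac5{16}$, so some $\sigma$ has gap at least $1/16$. ∎

## E Auxiliary Lemmas

**Lemma 1 (Accuracy of a posterior sample).** $\mathbb E\,\mathbb E_\rho h^2(P_0,P^\star)\le\mathcal I/n$.

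*Proof.* We use the exponential moment method of Zhang (2006). Let
$$\Lambda(P)=\sum_{(s,a,s')\in\mathcal D}\ln P(s'|s,a),\qquad G(P)=\tfrac12\big(\Lambda(P)-\Lambda(P^\star)\big)+n\mathbb E_\rho h^2(P,P^\star).$$
For fixed $P$, with $b=\mathbb E_\rho h^2(P,P^\star)$, we have
$$\mathbb E[e^{G(P)}\mid P^\star,\rho]=(1-b)^ne^{nb}\le1.$$
Let $\beta$ be the marginal prior of $P^\star$. The Donsker–Varadhan inequality gives
$$\mathbb E_{P\sim\beta(\cdot|\mathcal D)}G(P)\le\mathrm{KL}\big(\beta(\cdot|\mathcal D)\,\|\,\beta\big)+\ln\mathbb E_{P\sim\beta}e^{G(P)}.$$
Taking expectations and applying Jensen's inequality yields $\mathbb EG(P_0)\le\mathcal I$.

Finally, $(P_0,\mathcal D)$ and $(P^\star,\mathcal D)$ have the same law, so $\mathbb E\Lambda(P_0)=\mathbb E\Lambda(P^\star)$. This expectation is finite because $\mathcal S$ is finite, so the likelihood terms cancel. ∎

**Lemma 2 (Change of mean).** *For distributions $p,q$ and any function $f$,*
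$$|\mathbb E_pf-\mathbb E_qf|\le3h(p,q)\sqrt{\mathbb E_qf^2}+2h^2(p,q)\|f\|_\infty.$$

*Proof.* Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Apply Cauchy–Schwarz to the first part, and use $\sum(\sqrt p-\sqrt q)^2=2h^2(p,q)$ in both parts. ∎
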